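\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\title{Model-Free Learning of Safe yet Effective Controllers under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a controller that maximizes, in this order, the probability of a safety specification, the probabilities of further linear temporal logic (LTL) specifications, and a discounted reward. Existing guarantees assume that the state is observed. We give a model-free algorithm, with no environment-dependent parameters, for partially observable Markov decision processes (POMDPs) with an unknown finite number of states. Whenever the problem has a finite-memory solution, the algorithm converges almost surely to a pure one, provided that the environment is fully observable, or admits almost-sure satisfaction, or has algebraic transition probabilities, or avoids a fixed null set. All satisfaction probabilities are then exactly optimal. We also prove that no algorithm succeeds on every POMDP, so an exceptional set is unavoidable.
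\end{abstract}

\section{Introduction}

The requirements on a controller are often ranked. A robot should first stay safe, then complete its task, and only then optimize its Quality of Control (QoC). Safety and tasks are naturally written in linear temporal logic (LTL), and QoC as a discounted reward. Usually the dynamics are unknown, and the sensors reveal only part of the state.

Bozkurt, Wang and Pajic~\cite{source} studied this ranking in finite Markov decision processes (MDPs). Their main theorem says that a model-free reinforcement learning (RL) algorithm converges to a randomized finite-memory policy that is optimal for safety, optimal for an LTL task subject to that, and $\nu$-optimal for QoC subject to both. The state must be fully observed. In addition, five parameters must be sufficiently small, and how small depends on the unknown MDP.

Similar conditions on parameters appear in other reward-based methods for one or several specifications~\cite{hahn19,bozkurt20,hahn21}, and the cost-optimizing method of~\cite{voloshin} needs a lower bound on the transition probabilities. For a single specification, such prior knowledge has been removed by model-based learners~\cite{le,pala}. Recent model-free results cover reachability without nonterminal end components~\cite{chang} and co-safe LTL~\cite{xuan}. All of these works assume full observation. For partially observable MDPs (POMDPs), there are planning methods for temporal objectives when the model is given~\cite{cct,zhou}, although the quantitative problems are undecidable~\cite{madani}. There are also learning methods for reward objectives~\cite{meuleau,kearns,evendar}. We know of no guarantee for learning exactly optimal satisfaction probabilities in general POMDPs, with or without priorities.

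The difficulty is the absence of a gap. In a finite MDP, an action either preserves the maximal safety probability or loses at least a fixed amount, and the constant thresholds of~\cite{source} rely on this. In a POMDP, policies that are much better at the task can be less safe by arbitrarily small amounts. A learner has to distinguish infinitely many such near-ties from true ties.

In this work, we obtain the guarantee of~\cite{source} without full observation and without tuned parameters. We allow any number of ranked LTL specifications and any $\nu\geq0$. Theorem~\ref{thm:main} shows that one model-free algorithm converges almost surely to a \emph{pure} solution, whenever a solution exists, on
\begin{itemize}
\item every finite MDP, which recovers the setting of~\cite{source};
\item every finite POMDP in which a finite-memory policy meets the specifications almost surely;
\item every finite POMDP with rational, or just algebraic, transition probabilities; and
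\item almost every finite POMDP, also within families whose transitions share parameters.
\end{itemize}
The probability of not having converged after $t$ steps is eventually at most $\exp(-t^{1/5})$. On all finite POMDPs, the probability of the top specification tends to its supremum.

Two further results show how far this can be taken. With suitable thresholds, the algorithm succeeds on every POMDP with rational rewards on which any given reliable learner does (Theorem~\ref{thm:universal}). On the other hand, no learner succeeds on all POMDPs, even if they have 20 states and only one parameter is unknown (Theorem~\ref{thm:impossible}).

We use several earlier ideas. Thresholded lexicographic comparison comes from~\cite{gabor,source}, and learning by enumeration and reliability from~\cite{gold,blum}. Reading acceptance from a long finite run is standard in statistical model checking~\cite{daca}. Deciding exact equalities outside a null set goes back to Cover's test for the rationality of a mean~\cite{cover}, and the topological limits of such tests are studied in~\cite{dembo}.

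Our results concern what can be learned. The algorithm searches through policies and is far more expensive than Q-learning on an MDP. Under partial observation, exponentially many samples are needed even for finite-horizon rewards~\cite{kal}.

\section{Preliminaries and Problem Statement}

\subsection{Partially Observable Markov Decision Processes}

\begin{definition}
A (labeled) POMDP $\M$ consists of finite sets $S$, $A$, $Z$ and $\mathrm{AP}$ of states, actions, observations and atomic propositions; an initial state $s_0$; maps $O:S\to Z$, $L:S\to2^{\mathrm{AP}}$ and $R:S\to\mathbb{R}$; a nonempty set $A(z)\subseteq A$ for each $z\in Z$; a distribution $P(s,a,\cdot)$ on $S$ for each $s\in S$ and $a\in A(O(s))$; and a discount factor $\gamma\in[0,1)$. It is an MDP if $O$ is injective.
\end{definition}

Noisy sensors are modeled by including the latest reading in the state. The \emph{support} of $P$ is the set of triples $(s,a,s')$ of positive probability, and $p$ denotes the smallest positive transition probability.

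\begin{definition}
A finite-memory policy is a tuple $\pi=(M,m_0,\kappa)$, where $M$ is a finite set of modes, $m_0\in M$, and $\kappa(m,z)$ is a distribution on $A(z)\times M$. In mode $m$ and state $s$, the action and the next mode are drawn from $\kappa(m,O(s))$. The policy is \emph{pure} if all these distributions are point masses.
\end{definition}

Let $\Pi$ be the set of all finite-memory policies. Let $D_n$ be the set of pure policies with $m_0=1$ and $M=\{1,\dots,n'\}$ for some $n'\leq n$. Then
\begin{equation}\label{eq:count}
|D_n|\leq n\,(n|A|)^{n|Z|}.
\end{equation}
We fix an enumeration of $\bigcup_nD_n$ by increasing number of modes. The QoC return of a path $\rho=s_0s_1\dots$ is $G(\rho)=\sum_{t\geq0}\gamma^tR(s_t)$.

\subsection{Linear Temporal Logic}

LTL formulas are built from $\mathrm{AP}$ with Boolean connectives and the operators \emph{next} and \emph{until}, from which \emph{eventually} ($\lozenge$) and \emph{always} ($\square$) are derived~\cite{baier}. We write $\rho\models\varphi$ if $L(s_0)L(s_1)\dots$ satisfies $\varphi$.

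Every formula can be translated into a \emph{deterministic parity automaton}~\cite{piterman}. This is a complete deterministic finite automaton over $2^{\mathrm{AP}}$ whose states carry integer colors. A word satisfies the formula if and only if the largest color seen infinitely often on its run is even.

\subsection{Problem Formulation}

Fix formulas $\varphi_1,\dots,\varphi_k$, $k\geq1$, in decreasing order of importance, and a tolerance $\nu\geq0$. Define
\[
f_i(\pi)=\Pr\nolimits_\pi(\rho\models\varphi_i)\ \ (i\leq k),\qquad f_{k+1}(\pi)=\E_\pi[G(\rho)].
\]
Put $\nu_i=0$ for $i\leq k$ and $\nu_{k+1}=\nu$. Starting from $\Pi_0=\Pi$, let
\begin{equation}
\begin{aligned}
v_i&=\sup\{f_i(\pi):\pi\in\Pi_{i-1}\},\\
\Pi_i&=\{\pi\in\Pi_{i-1}:f_i(\pi)\geq v_i-\nu_i\}.
\end{aligned}
\end{equation}
A \emph{solution} is a member of $\Pi_{k+1}$. For an MDP, $k=2$, a safety formula $\varphi_1$ and $\nu>0$, this is the notion of $\nu$-optimality in~\cite{source}, where the competitors are also the finite-memory policies.

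A \emph{learner} knows $Z$, the sets $A(z)$, $\mathrm{AP}$, $\gamma$, the formulas and $\nu$. It knows nothing else about $\M$, not even a bound on $|S|$. At each step it receives $O(s)$, $L(s)$ and $R(s)$, and then takes an action or resets the state to $s_0$. It may randomize. After each step it outputs a policy or abstains. It \emph{converges} to $\pi$ if all but finitely many outputs equal $\pi$.

\begin{problem}\label{prob}
Design a model-free learner that converges almost surely to a solution whenever one exists.
\end{problem}

\begin{example}
Solutions need not exist. Suppose the first transition draws a hidden fair bit, and a sensing action reports it correctly with probability $2/3$, independently each time. The controller has one guess, and $\varphi_1$ says that it eventually guesses correctly. Majority votes show that $v_1=1$, but no policy attains this value. In such cases we ask for convergence to the first supremum that is not attained.
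\end{example}

Section~\ref{sec:case} shows that Problem~\ref{prob} cannot be solved for all POMDPs at once. We solve it for the following class. Here $\mathcal{N}_d\subset\mathbb{R}^d$ is a fixed Lebesgue-null set, independent of $\M$ and of the formulas, which is constructed in Lemma~\ref{lem:algebraic}.

\begin{definition}\label{def:tame}
$\M$ is \emph{tame} if at least one of the following holds.
\begin{enumerate}
\item[(a)] For every $s$ and $a$, the states $s'$ with $P(s,a,s')>0$ have distinct observations.
\item[(b)] Some $\pi\in\Pi$ has $f_1(\pi)=\dots=f_k(\pi)=1$.
\item[(c)] All transition probabilities are algebraic numbers.
\item[(d)] All transition probabilities are algebraic over the field $\mathbb{Q}(\theta_1,\dots,\theta_d)$, for some $d\geq1$ and $\theta\in\mathbb{R}^d\setminus\mathcal{N}_d$.
\end{enumerate}
\end{definition}

Case (a) contains all MDPs. Case (d) contains almost every member of any family whose transition probabilities are polynomials in $\theta$ with rational coefficients. In particular, it contains almost every $P$ with any given support. The rewards are arbitrary in all four cases.

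\section{Model-Free RL for Lexicographic Objectives under Partial Observation}

Our algorithm compares whole policies, whereas that of~\cite{source} compares actions. We first show that pure policies suffice. We then show that, in a tame POMDP, a suboptimal policy with $n$ modes cannot be too close to optimal. Finally, we estimate values accurately enough to see this difference.

\subsection{Product Construction}

Let $Q$ be the product of the state sets of parity automata for $\varphi_1,\dots,\varphi_k$. A policy $\pi$ induces a finite Markov chain $x_t=(s_t,q_t,m_t)$ on $S\times Q\times M$, where $q_t$ is reached by reading $L(s_0)\dots L(s_{t-1})$. Almost surely the chain enters a bottom strongly connected component (BSCC) and visits all its states infinitely often~\cite{baier}. States in BSCCs are \emph{recurrent}.

A BSCC is \emph{$i$-accepting} if its largest color for the $i$th automaton is even. Let $W_i(x)$ be the probability of reaching an $i$-accepting BSCC from $x$. Then $f_i(\pi)=W_i(x_0)$ for $i\leq k$, and $W_i$ is constantly $0$ or constantly $1$ on each BSCC.

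The BSCCs depend on $P$ only through its support, and on the transient states $W_i$ solves a nonsingular linear system. Hence $f_i(\pi)$ is continuous in $P$ when the support is fixed. The same is true of the discounted value $f_{k+1}(\pi)$.

For $\pi\in D_n$, the chain has at most
\[
N_n=|S||Q|\,n
\]
states. Thus a state that is reachable from $x$ is reached along a simple path with probability at least $p^{N_n}$. The learner runs the automata on the labels it receives, but never constructs this chain.

\subsection{Lexicographically Optimal Pure Policies}

Fixing the random choices of a policy in advance is a known way to make it pure~\cite{cdgh}, also for lexicographic objectives~\cite{main}. In general this produces infinite memory. The next lemma keeps the memory finite by making the choices eventually periodic.

\begin{lemma}\label{lem:pure}
For every $\pi\in\Pi$ there is a countable family of pure finite-memory policies $\pi_u$, depending on $P$ only through its support, such that:
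\begin{enumerate}
\item[(i)] if $\pi\in\Pi_j$ with $j\leq k$, then every $\pi_u$ is in $\Pi_j$;
\item[(ii)] $\sup_uf_i(\pi_u)\geq f_i(\pi)$ for each $i\leq k$;
\item[(iii)] $f_{k+1}(\pi_u)\geq f_{k+1}(\pi)$ for some $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be the finite set of maps $\omega$ that assign to each $(m,z)$ a point in the support of $\kappa(m,z)$. The product of the distributions $\kappa(m,z)$ is a distribution $\lambda$ on $\Omega$ with full support. Running $\pi$ amounts to applying an independent $\lambda$-distributed map at each step. Each $\omega$ defines a stochastic matrix $P_\omega$ on $S\times Q\times M$, and the chain of $\pi$ has matrix $\sum_\omega\lambda(\omega)P_\omega$. Its edges are exactly the edges of the matrices $P_\omega$. Below, BSCCs and $W_i$ refer to this chain.

Call $(x,Y)$ a \emph{target pair} if $Y$ is the set of all recurrent states, or if $Y=\{y\}$ with $x$ and $y$ in the same BSCC. In either case, $Y$ is reachable from every state reachable from $x$. We build a nonempty word $w$ over $\Omega$, starting with any letter and treating the target pairs one at a time. For $(x,Y)$, follow a positive-probability path from $x$ under the current word, and append letters that continue this path to $Y$. At the end there is $c>0$ such that, for every target pair $(x,Y)$, applying $w$ from $x$ visits $Y$ with probability at least $c$.

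For a finite word $u$ over $\Omega$, let $\pi_u$ apply the sequence $uww\cdots$. This is a pure finite-memory policy. The bound $c$ applies at the start of each copy of $w$, conditionally on the past, and every BSCC is closed under every $P_\omega$. So under $\pi_u$ the process almost surely enters a BSCC and visits all its states infinitely often. It follows that $W_i(x_T)$ converges almost surely to the indicator of $\rho\models\varphi_i$, and
\begin{equation}\label{eq:limit}
f_i(\pi_u)=\lim_{T\to\infty}\E_{\pi_u}[W_i(x_T)]\qquad(i\leq k).
\end{equation}

(i) For $h\in\Omega^T$, let $\pi^h\in\Pi$ apply $h$ and then continue as $\pi$. We have
\[
f_i(\pi)=\sum_{h\in\Omega^T}\lambda^{\otimes T}(h)\,f_i(\pi^h),
\]
with positive weights. Suppose $i\leq j$ and all $\pi^h$ lie in $\Pi_{i-1}$. Then $f_i(\pi^h)\leq v_i=f_i(\pi)$ for all $h$, so equality holds for all $h$. By induction, all $\pi^h$ lie in $\Pi_j$. The expectation in~\eqref{eq:limit} equals $f_i(\pi^h)$ for the length-$T$ prefix $h$ of $uww\cdots$. Hence $f_i(\pi_u)=v_i$ for all $i\leq j$.

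(ii) For $u\in\Omega^T$, $f_i(\pi_u)$ is at least the probability that $u$ leads into an $i$-accepting BSCC. The $\lambda^{\otimes T}$-average of this probability is the probability that $\pi$ is in such a BSCC at time $T$, which tends to $f_i(\pi)$.

(iii) The expected return under a sequence in $\Omega^{\mathbb{N}}$ is a continuous function of the sequence, because $\gamma<1$. Its mean under $\lambda^{\otimes\mathbb{N}}$, which has full support, is $f_{k+1}(\pi)$. So the function is constant or exceeds its mean on a nonempty open set. The sequences $uww\cdots$ are dense, which proves the claim.
\end{proof}

We say that $\pi$ \emph{improves on $\sigma$ at level $i$} if $f_l(\pi)\geq f_l(\sigma)$ for all $l<i$ and $f_i(\pi)>f_i(\sigma)+\nu_i$.

\begin{corollary}\label{cor:pure}
If $\Pi_{i-1}\neq\varnothing$, then $v_i$ is the supremum of $f_i$ over the pure policies in $\Pi_{i-1}$. If a solution exists, so does a pure one. No policy improves on a solution, and some pure policy improves on each non-solution.
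\end{corollary}

\begin{proof}
The first two claims are immediate from Lemma~\ref{lem:pure}. If $\sigma$ is a solution and $f_l(\pi)\geq f_l(\sigma)$ for all $l<i$, then $\pi\in\Pi_{i-1}$ by induction, so $f_i(\pi)\leq v_i\leq f_i(\sigma)+\nu_i$. If $\sigma\in\Pi_{i-1}\setminus\Pi_i$, then $f_i(\sigma)+\nu_i<v_i$, and the first claim gives a pure improvement at level $i$.
\end{proof}

\subsection{Separation of Satisfaction Probabilities}

The following property replaces the constant gap of an MDP. We call $\M$ \emph{separated} if, for all large $n$ and every $i\leq k$ with $\Pi_i\neq\varnothing$,
\begin{equation}\label{eq:sep}
\pi\in D_n\cap(\Pi_{i-1}\setminus\Pi_i)\ \Longrightarrow\ v_i-f_i(\pi)>2\cdot2^{-n^3}.
\end{equation}
The next two lemmas show that tame POMDPs are separated.

\begin{lemma}\label{lem:structural}
In cases (a) and (b) of Definition~\ref{def:tame}, $\M$ is separated and $\Pi_k\neq\varnothing$.
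\end{lemma}

\begin{proof}
In case (b), $v_1=\dots=v_k=1$ and $\Pi_k\neq\varnothing$. If $\pi\in D_n$ has $f_i(\pi)<1$, then a BSCC that is not $i$-accepting is reachable. Hence $1-f_i(\pi)\geq p^{N_n}$, which gives~\eqref{eq:sep}.

In case (a), a finite-memory policy can compute $y_t=(s_t,q_t)$ from its actions and observations. We may therefore work in the fully observed MDP on $S\times Q$. We use the following result of~\cite{ckmww}: in a finite MDP with finitely many Streett objectives, and in particular parity objectives, each state has a finite-memory policy whose vector of satisfaction probabilities is lexicographically maximal among all policies. Let $V(y)\in\mathbb{R}^k$ be this vector. Then $\Pi_k\neq\varnothing$ and $V(y_0)=(v_1,\dots,v_k)$.

Fix $\pi\in D_n$ and write $W=(W_1,\dots,W_k)$. By maximality of $V$, the vectors
\[
e(y,a)=V(y)-\E[V(y_{t+1})\mid y_t=y,\,a_t=a]
\]
and $V(y)-W(y,m)$ are lexicographically nonnegative. Let $T$ be the first time at which $x_T$ is recurrent. Since $\E_\pi[T]<\infty$, optional stopping gives
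\[
V(y_0)-W(x_0)=\E_\pi\Big[\sum_{t<T}e(y_t,a_t)+V(y_T)-W(x_T)\Big].
\]
Group the terms by product state. The right side becomes a weighted sum of lexicographically nonnegative vectors. Each weight is an expected number of visits or a first-entry probability, so it is zero or at least $p^{N_n}$. As $W(x_T)\in\{0,1\}^k$, the vectors belong to a finite set that does not depend on $\pi$ or $n$. Let $c>0$ be a lower bound on their positive entries.

Suppose $\pi\in\Pi_{i-1}\setminus\Pi_i$. The first nonzero entry of the sum is then the $i$th. By induction over the entries, every vector of positive weight vanishes in its first $i-1$ entries. The $i$th entries of these vectors are therefore nonnegative, and one is positive. So $v_i-f_i(\pi)\geq c\,p^{N_n}$, which gives~\eqref{eq:sep}.
\end{proof}

In a general POMDP there is no finite set of such vectors. We use an arithmetic argument in the style of Liouville's inequality.

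\begin{lemma}\label{lem:algebraic}
There are null sets $\mathcal{N}_d\subset\mathbb{R}^d$, with $\mathcal{N}_1$ of Hausdorff dimension zero, such that $\M$ is separated in cases (c) and (d) of Definition~\ref{def:tame}.
\end{lemma}

\begin{proof}
The \emph{length} of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative. Call a sequence $(\mathcal{F}_n)$ of sets of integer polynomials \emph{small} if, for some $C$, we have $|\mathcal{F}_n|\leq(n+1)^{Cn}$ and each $F\in\mathcal{F}_n$ has degree at most $Cn$ and length at most $2^{Cn}$. Below, $C$ denotes constants independent of $n$.

\emph{Step 1: differences of values.} Introduce one variable for each triple in the support of $P$. For $\pi\in D_n$ and $i\leq k$, apply Cramer's rule to the linear system for $W_i$ on the transient states. This gives
\[
f_i(\pi)=U_{i,\pi}(P)/J_\pi(P),\qquad J_\pi(P)\neq0,
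\]
with integer polynomials $U_{i,\pi}$ and $J_\pi$. (If $x_0$ is recurrent, take $J_\pi=1$ and $U_{i,\pi}\in\{0,1\}$.) In both determinants, the entries have degree at most one and the lengths in each row sum to at most $|S|+1$. So both polynomials have degree at most $N_n$ and length at most $(|S|+1)^{N_n}$. By~\eqref{eq:count}, the sets
\[
\mathcal{F}_n=\{U_{i,\sigma}J_\pi-U_{i,\pi}J_\sigma:\ \pi,\sigma\in D_n,\ i\leq k\}
\]
form a small sequence.

If $\Pi_i\neq\varnothing$, it contains a pure policy $\sigma$ by Lemma~\ref{lem:pure}, and $\sigma\in D_n$ for large $n$. For $\pi$ as in~\eqref{eq:sep}, the difference $v_i-f_i(\pi)=f_i(\sigma)-f_i(\pi)$ is then at least $2^{-Cn}|F(P)|$ for some $F\in\mathcal{F}_n$ with $F(P)\neq0$. It suffices to prove that, for large $n$,
\begin{equation}\label{eq:goal}
F\in\mathcal{F}_n,\ F(P)\neq0\ \Longrightarrow\ |F(P)|\geq2^{-Cn^{5/2}}.
\end{equation}

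\emph{Step 2: passing to the parameters.} We treat (c) as the case $d=0$. The field $K\subset\mathbb{R}$ generated by $\theta$ and the transition probabilities has a finite basis $b=(b_1,\dots,b_r)^\top$ over $\mathbb{Q}(\theta)$. Clearing denominators, we find $g\in\mathbb{Z}[X_1,\dots,X_d]$ with $g(\theta)\neq0$ and, for each triple $\xi$ in the support, an $r\times r$ matrix $B_\xi$ over $\mathbb{Z}[X_1,\dots,X_d]$ such that
\[
B_\xi(\theta)\,b=g(\theta)P(\xi)\,b.
\]
For nonzero $F\in\mathcal{F}_n$, substitute $B_\xi/g$ for the variable of $\xi$, multiplying matrices in a fixed order. Multiply the result by $g^{\deg F}$, and call the resulting polynomial matrix $E_F$. Its entries have degree at most $Cn$ and length at most $2^{Cn}$. Since $r$ is fixed, the sets $\mathcal{F}_n^\sharp=\{\det E_F:0\neq F\in\mathcal{F}_n\}$ form a small sequence.

Suppose $F(P)\neq0$. Then $E_F(\theta)$ represents multiplication by the nonzero element $g(\theta)^{\deg F}F(P)$ of $K$, so $\det E_F(\theta)\neq0$. This element is also an eigenvalue of $E_F(\theta)$, with eigenvector $b$. The other $r-1$ eigenvalues have modulus at most $2^{Cn}$, by the bound on the entries. Therefore
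\begin{equation}\label{eq:norm}
|F(P)|\geq2^{-Cn}\,|\det E_F(\theta)|>0.
\end{equation}
If $d=0$, the determinant is a nonzero integer, and~\eqref{eq:goal} follows.

\emph{Step 3: the exceptional set.} Let $\Phi\in\mathbb{Z}[X_1,\dots,X_d]$ be nonzero, of degree at most $D$, and let $0<\eta\leq1$. In any axis-parallel unit cube,
\begin{equation}\label{eq:sublevel}
\mathrm{vol}\{|\Phi|<\eta^{dD}\}\leq2dD\eta.
\end{equation}
This is trivial for $d=0$. For $d\geq1$, let $\Phi_0$ be the leading coefficient of $\Phi$ as a polynomial in $X_d$. By induction, $|\Phi_0|\geq\eta^{(d-1)D}$ outside a set of volume at most $2(d-1)D\eta$. Fix $X_1,\dots,X_{d-1}$ outside this set and factor $\Phi$ in $X_d$. The inequality $|\Phi|<\eta^{dD}$ then forces $X_d$ to be within $\eta$ of one of at most $D$ complex roots. Such values of $X_d$ have measure at most $2D\eta$, which proves~\eqref{eq:sublevel}.

Take $\eta_n=2^{-n^{3/2}}$. For every $\alpha>0$,
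\begin{equation}\label{eq:series}
\sum\nolimits_n(n+1)^{Cn}\,n\,\eta_n^{\alpha}<\infty.
\end{equation}
Apply~\eqref{eq:sublevel}, \eqref{eq:series} with $\alpha=1$, and the Borel--Cantelli lemma. For $\theta$ outside a null set and all large $n$, every nonzero $\Phi\in\mathcal{F}_n^\sharp$ satisfies
\[
|\Phi(\theta)|\geq\eta_n^{dCn}=2^{-dCn^{5/2}}.
\]
With~\eqref{eq:norm}, this gives~\eqref{eq:goal}. For $d=1$, the $n$th bad set is covered by $Cn(n+1)^{Cn}$ intervals of length $2\eta_n$. So the null set has Hausdorff dimension zero by~\eqref{eq:series}.

Finally, $(\mathcal{F}_n^\sharp)$ is determined by the automata, the polynomial $g$, the matrices $B_\xi$, and the discrete part of $\M$, including the support of $P$. Up to renaming, there are countably many such data. Let $\mathcal{N}_d$ be the union of the corresponding null sets.
\end{proof}

\subsection{Reduction from Parity Conditions to Episode Scores}

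The algorithm works in stages $n=1,2,\dots$ with thresholds
\begin{equation}\label{eq:thresholds}
0<\tau_{1,n}\leq\dots\leq\tau_{k+1,n}\leq2^{-n^3}.
\end{equation}
By default all of them equal $2^{-n^3}$. Other choices are needed only in Theorem~\ref{thm:universal}. Let $H_n=\lceil1/\tau_{1,n}\rceil$.

At stage $n$, each $\pi\in D_n$ is run for $H_n^3$ episodes of $2H_n$ steps. For $i\leq k$, the $i$th \emph{score} of an episode is $1$ if the largest color of the $i$th automaton at times $H_n,\dots,2H_n$ is even, and $0$ otherwise. Score $k+1$ is the discounted reward of the episode. Let $\hat f_i(\pi)$ be the average $i$th score. The stage is \emph{accurate} if
\[
|\hat f_i(\pi)-f_i(\pi)|\leq\tau_{1,n}/4\quad\text{for all }\pi\in D_n,\ i\leq k+1.
\]

\begin{lemma}\label{lem:accurate}
For every POMDP there is $c>0$ such that, for large $n$, stage $n$ is accurate with probability at least $1-e^{-cH_n}$. Consequently, almost surely all but finitely many stages are accurate.
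\end{lemma}

\begin{proof}
Write $H=H_n$, $N=N_n$ and $\epsilon=(1-p^N)^{\lfloor H/N\rfloor}$. The state $x_H$ is transient with probability at most $\epsilon$. Given that it lies in a BSCC, any fixed state of that BSCC is missed at times $H,\dots,2H$ with probability at most $\epsilon$. If $x_H$ is recurrent and no state of its BSCC is missed, the $i$th score tells whether the BSCC is $i$-accepting. So for $i\leq k$ the mean score is within $(N+1)\epsilon$ of $f_i(\pi)$. For $i=k+1$ the error is at most $\gamma^{2H}\max|R|/(1-\gamma)$.

Since $N=O(n)$ and $H\geq2^{n^3}$, we have $p^N\lfloor H/N\rfloor\geq\sqrt H$ and $N+1\leq H$ for large $n$. Both errors are therefore eventually at most $1/(8H)$.

The scores lie in an interval of some length $\ell$ independent of $n$. By Hoeffding's inequality, an average of $H^3$ independent scores deviates from its mean by more than $1/(8H)$ with probability at most $2\exp(-H/(32\ell^2))$. A union bound with~\eqref{eq:count} and $1/H\leq\tau_{1,n}$ proves the first claim. The Borel--Cantelli lemma gives the second.
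\end{proof}

\subsection{Model-Free Learning Algorithm}

For $\pi,\sigma\in D_n$, write $\Delta_i=f_i(\pi)-f_i(\sigma)$ and $\hat\Delta_i=\hat f_i(\pi)-\hat f_i(\sigma)$. At stage $n$, $\pi$ \emph{beats $\sigma$ at level $i$} if
\[
\hat\Delta_l\geq-\tau_{l,n}\ \text{ for all }l<i,\qquad\hat\Delta_i>\nu_i+\tau_{i,n}.
\]
The \emph{rank} of $\sigma$ is the least level at which a member of $D_n$ beats it, or $k+2$ if $\sigma$ is unbeaten. Algorithm~\ref{alg} selects a policy $\pi_n$ of largest rank and \emph{endorses} it if it is unbeaten. It estimates no transition probabilities, hidden states or beliefs.

\begin{algorithm}[t]
\caption{Lexicographic RL under partial observation}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\varphi_1,\dots,\varphi_k$, $\gamma$, $\nu$
\STATE Translate the formulas into deterministic parity automata
\FOR{$n=1,2,\dots$}
\FOR{$\pi\in D_n$}
\STATE Run $H_n^3$ episodes of $\pi$, each of $2H_n$ steps
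\STATE Average the scores to get $\hat f_1(\pi),\dots,\hat f_{k+1}(\pi)$
\ENDFOR
\STATE $\pi_n\leftarrow$ the first policy of largest rank in $D_n$
\STATE Until the next stage ends, output (endorse) $\pi_n$ if it is unbeaten, and abstain otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

At an accurate stage, $|\hat\Delta_i-\Delta_i|\leq\tau_{1,n}/2$. Hence a necessary condition for $\pi$ to beat $\sigma$ at level $i$ is
\begin{equation}\label{eq:necessary}
\Delta_l\geq-2\tau_{l,n}\ \ (l<i),\qquad\Delta_i>\nu_i+\tau_{i,n}/2,
\end{equation}
and a sufficient condition is
\begin{equation}\label{eq:sufficient}
\Delta_l\geq0\ \ (l<i),\qquad\Delta_i>\nu_i+2\tau_{i,n}.
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider a POMDP $\M$, LTL formulas $\varphi_1,\dots,\varphi_k$ and $\nu\geq0$. Run Algorithm~\ref{alg} with the default thresholds.
\begin{enumerate}
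\item[(i)] Almost surely, $f_1(\pi_n)\to v_1$, and each non-solution is endorsed only finitely often.
\item[(ii)] If $\M$ is tame and has a solution, the algorithm converges almost surely to a pure solution $\pi^*$. For all large $t$, with probability at least $1-\exp(-t^{1/5})$, every output from step $t$ on equals $\pi^*$.
\item[(iii)] If $\M$ is tame and has no solution, let $j$ be the least index with $\Pi_j=\varnothing$. Almost surely, $\pi_n\in\Pi_{j-1}$ for all large $n$, and $f_j(\pi_n)\to v_j$.
\end{enumerate}
In cases (a) and (b) of Definition~\ref{def:tame}, and so in every MDP, a solution exists for each $\nu>0$.
\end{theorem}

\begin{proof}
The last sentence follows from $\Pi_k\neq\varnothing$ in Lemma~\ref{lem:structural}. By Lemma~\ref{lem:accurate}, it suffices for the almost-sure claims to consider large accurate stages. Throughout, ``large'' refers to a deterministic bound. Put $\tau_n=2^{-n^3}$.

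\emph{Non-solutions are beaten.} Let $\sigma$ be a pure non-solution. By Corollary~\ref{cor:pure}, a pure policy $\pi$ improves on it at some level. For large $n$, both policies are in $D_n$ and~\eqref{eq:sufficient} holds. So $\sigma$ is beaten at every large accurate stage. This proves the second claim of (i), and the argument applies to any thresholds satisfying~\eqref{eq:thresholds}.

\emph{Near-ties do not interfere.} Let $j\leq k+1$ satisfy $\Pi_{j-1}\neq\varnothing$, and assume that $j=1$ or $\M$ is tame. For large $n$, the set $C_n=D_n\cap\Pi_{j-1}$ is nonempty by Corollary~\ref{cor:pure}. We claim that at every large accurate stage:
\begin{enumerate}
\item[(A)] every $\sigma\in D_n\setminus C_n$ has rank less than $j$;
\item[(B)] if $\pi\in D_n$ beats $\sigma\in C_n$ at a level $i\leq j$, then $i=j$ and $\pi\in C_n$.
\end{enumerate}
Both are trivial for $j=1$. Otherwise $\M$ is separated, by Lemmas~\ref{lem:structural} and~\ref{lem:algebraic}.

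For (A), we have $\sigma\in\Pi_{i-1}\setminus\Pi_i$ for some $i<j$. Any $\pi\in C_n$ has $\Delta_l=0$ for $l<i$, and $\Delta_i>2\tau_n$ by~\eqref{eq:sep}. Since $\nu_i=0$, it beats $\sigma$ at level $i$ by~\eqref{eq:sufficient}.

For (B), condition~\eqref{eq:necessary} gives $f_l(\pi)\geq v_l-2\tau_n$ for $l<i$. Applying~\eqref{eq:sep} for $l=1,\dots,i-1$ in turn shows that $\pi\in\Pi_{i-1}$. If $i<j$, then $f_i(\sigma)=v_i\geq f_i(\pi)$, which contradicts~\eqref{eq:necessary}. So $i=j$ and $\pi\in C_n$.

\emph{Proof of (ii).} Take $j=k+1$, and let $\pi^*$ be the first pure solution in the enumeration. It exists by Corollary~\ref{cor:pure}. By (B) and~\eqref{eq:necessary}, a policy that beats $\pi^*$ would lie in $\Pi_k$ and have expected return greater than $f_{k+1}(\pi^*)+\nu\geq v_{k+1}$, which is impossible. The finitely many predecessors of $\pi^*$ are non-solutions and so are beaten. Thus every large accurate stage endorses $\pi^*$.

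By~\eqref{eq:count} and $H_n=2^{n^3}$, the first $n+1$ stages take $H_n^{4+o(1)}$ steps. If $n(t)$ is the last stage completed by step $t$, then $H_{n(t)}\geq t^{1/4-o(1)}$. By Lemma~\ref{lem:accurate}, some stage from $n(t)$ on is inaccurate with probability at most $\sum_{n\geq n(t)}e^{-cH_n}$. This is less than $\exp(-t^{1/5})$ for large $t$.

\emph{Proof of (iii) and the rest of (i).} Take $j$ as in (iii), or $j=1$, respectively. In both cases $\nu_j=0$. By (B), a maximizer of $\hat f_j$ over $C_n$ has rank greater than $j$. Hence so does $\pi_n$, and $\pi_n\in C_n$ by (A). No member of $C_n$ beats $\pi_n$ at level $j$, so~\eqref{eq:sufficient} gives
\[
v_j\geq f_j(\pi_n)\geq\max_{\pi\in C_n}f_j(\pi)-2\tau_n.
\]
The right side tends to $v_j$ by Corollary~\ref{cor:pure}.
\end{proof}

The time from which the bound in (ii) holds depends on $\M$. This is necessary even for MDPs of a fixed size and one formula~\cite{yang}.

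We next compare Algorithm~\ref{alg} with arbitrary learners. A learner is \emph{reliable} if its outputs range over a countable set and, on every POMDP, it converges to a non-solution with probability zero. It may be model-based and need not be computable. The proof above shows that Algorithm~\ref{alg} is reliable.

For the comparison we add a \emph{seniority rule}. When several policies are unbeaten, the algorithm selects the one with the longest current run of stages as an unbeaten candidate, and uses the enumeration only to break remaining ties. Non-solutions are still eventually beaten, so reliability is preserved.

\begin{theorem}\label{thm:universal}
For every reliable learner $\mathcal{L}$ there are thresholds satisfying~\eqref{eq:thresholds} with the following property. On every POMDP with rational rewards on which $\mathcal{L}$ converges with positive probability, Algorithm~\ref{alg} with the seniority rule converges almost surely to a solution.
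\end{theorem}

\begin{proof}
Group the POMDPs with rational rewards into countably many \emph{cells}, where the members of a cell differ only in the values of their positive transition probabilities. Within a cell, the probability of an event concerning finitely many outputs of $\mathcal{L}$ is a polynomial in $P$, as one sees by summing over the finite state and action sequences.

For a cell, a possible output policy $\sigma$ and an integer $T\geq1$, consider the members of the cell satisfying
\[
p\geq1/T,\quad\Pr(\mathcal{L}\text{ outputs }\sigma\text{ at all steps }t\geq T)\geq1/T.
\]
The probability is a decreasing limit of polynomials, so it is upper semicontinuous and this set is compact. By reliability, $\sigma$ is a solution throughout the set. These countably many sets cover the POMDPs in the statement.

By Lemma~\ref{lem:pure}, each such set is covered by its countably many compact subsets defined by $f_{k+1}(\sigma_u)\geq f_{k+1}(\sigma)$, and $\sigma_u$ is a solution throughout its subset. We thus have a cover by compact sets $\mathcal{K}_1,\mathcal{K}_2,\dots$, each contained in a cell and having a common pure solution $\sigma_j$.

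Fix $n$. Let $\Gamma_n\subset\mathbb{R}^{k+1}$ consist of the vectors $(f_i(\pi)-f_i(\sigma_j))_{i\leq k+1}$, for all $j\leq n$, all $\pi\in D_n$ and all POMDPs in $\mathcal{K}_j$. This set is compact, since the values are continuous on each cell. By Corollary~\ref{cor:pure}, there is no $\Delta\in\Gamma_n$ and no $i$ with $\Delta_l\geq0$ for all $l<i$ and $\Delta_i>\nu_i$.

Set $\tau_{k+1,n}=2^{-n^3}$. For $i=k+1,\dots,2$, choose $\tau_{i-1,n}\in(0,\tau_{i,n}]$ so that no $\Delta\in\Gamma_n$ satisfies
\[
\Delta_l\geq-2\tau_{i-1,n}\ \ (l<i),\qquad\Delta_i\geq\nu_i+\tau_{i,n}/2.
\]
Such a choice exists, since otherwise letting $\tau_{i-1,n}\to0$ would give a limit point in $\Gamma_n$ of the kind just excluded.

Now run the algorithm on a member of $\mathcal{K}_j$. By~\eqref{eq:necessary} and Lemma~\ref{lem:accurate}, almost surely $\sigma_j$ is an unbeaten candidate at every stage from some $n_0$ on. From then on, $\pi_n$ is selected among the members of $D_{n_0}$ that have been unbeaten at all stages $n_0,\dots,n$. These finite nonempty sets decrease with $n$, so they stabilize, and the order of seniority among their members does not change. Hence the algorithm converges. By reliability, its limit is almost surely a solution.
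\end{proof}

\section{Case Study}\label{sec:case}

We analyze a family $\M_\theta$, $\theta\in(0,1)$, in which solving Problem~\ref{prob} requires deciding whether $\theta$ is rational. It uses the classical encoding of binary expansions by probabilistic automata~\cite{rabin}.

The actions are $0$ and $1$. The 20 states are $s_0$, $s_{\rm task}$, two absorbing states $s_{\rm good}$ and $s_{\rm bad}$, and the pairs $(e,e')\in\{*,-1,0,1\}^2$. The pairs share one observation, and each other state has its own. State $s_{\rm task}$ has label $\mathsf{task}$ and reward $1$, and $s_{\rm bad}$ has label $\mathsf{bad}$. All other labels are empty and all other rewards are zero. The transitions are as follows.
\begin{itemize}
\item From $s_0$, action $0$ leads to $(0,0)$ and action $1$ to $s_{\rm task}$. From $s_{\rm task}$, both actions lead to $(*,*)$.
\item In a pair containing $*$, under action $a$, each $*$ independently remains $*$ with probability $1/2$, becomes $a$ with probability $(1-\theta)/2$, and becomes $a-1$ with probability $\theta/2$. Numerical entries do not change.
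\item A pair $(e,e')$ without $*$ leads to $s_{\rm bad}$ with probability $(1+ee')/2$, and to $s_{\rm good}$ otherwise.
\end{itemize}
The safety specification is $\varphi_1=\square\neg\mathsf{bad}$ and the task is $\varphi_2=\lozenge\mathsf{task}$. The values of $\gamma$ and $\nu$ are arbitrary.

Let $\beta(\pi)$ be the probability that $\pi$ starts with action $1$. Then $f_2(\pi)=\beta(\pi)$ and $f_3(\pi)=\gamma\beta(\pi)$. After $s_{\rm task}$, the policy sees a constant observation until absorption. Let $a_1,a_2,\dots$ be the actions it would produce if this observation continued forever, and put $\alpha=\sum_{t\geq1}2^{-t}a_t$. Given these actions, the final entries $e$ and $e'$ are independent, each with mean $\alpha-\theta$. Therefore
\begin{equation}\label{eq:example}
f_1(\pi)=\tfrac12-\tfrac12\,\beta(\pi)\,\E\big[(\alpha-\theta)^2\big],
\end{equation}
where the expectation is conditional on starting with action $1$. So $v_1=1/2$, and a policy is maximally safe exactly when $\beta(\pi)=0$ or $\alpha=\theta$ almost surely.

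If $\theta$ is rational, it has an eventually periodic binary expansion, which a pure finite-memory policy can play. Solutions then exist, and all of them have $\beta=1$.

If $\theta$ is irrational, no finite-memory policy has $\alpha=\theta$ almost surely. Indeed, such a policy would almost surely play the unique binary expansion of $\theta$. Some mode has positive probability at two different times. The actions generated from that mode would almost surely equal both corresponding tails of the expansion, making it eventually periodic. Hence the solutions are exactly the policies with $\beta=0$.

This shows why constant thresholds do not suffice. For irrational $\theta$, the policy that starts with action $1$, plays the first $n$ digits of $\theta$ and then plays zeros has $n+O(1)$ modes. It completes the task surely, and by~\eqref{eq:example} it loses at most $4^{-n}/2$ in safety. Any fixed tolerance would prefer such a policy to every solution.

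By Theorem~\ref{thm:main}, Algorithm~\ref{alg} nevertheless converges to a solution for every algebraic $\theta$, and for all $\theta$ outside a set of Hausdorff dimension zero. No learner can remove the exceptions.

\begin{theorem}\label{thm:impossible}
Consider any learner, which may know everything about $\M_\theta$ except $\theta$. Let $c_t(\theta)$ be the probability that its output at step $t$ is a solution. If $c_t(\theta)\to1$ for every rational $\theta$, then $\liminf_tc_t(\theta)=0$ on a dense $G_\delta$ subset of $(0,1)$. In particular, no learner solves Problem~\ref{prob} on all POMDPs.
\end{theorem}

\begin{proof}
Let $g_t(\theta)$ be the probability that the output at step $t$ is a policy with $\beta=1$. It is a polynomial in $\theta$. We have $g_t\geq c_t$ at rational points and $g_t\leq1-c_t$ at irrational points. For each $j\geq1$, the set
\[
\mathcal{U}_j=\bigcup\nolimits_{t\geq j}\{\theta:g_t(\theta)>1-1/j\}
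\]
is open and contains every rational point. By Baire's theorem, $\bigcap_j\mathcal{U}_j\setminus\mathbb{Q}$ is a dense $G_\delta$ set. On it, $\limsup_tg_t=1$, so $\liminf_tc_t=0$. Every $\M_\theta$ has a solution, and almost-sure convergence to a solution would imply $c_t(\theta)\to1$. This proves the last claim.
\end{proof}

\section{Conclusion}

We have shown that controllers that are exactly optimal for ranked safety and LTL specifications, and $\nu$-optimal for QoC, can be learned without a model, without tuned parameters and without observing the state. The guarantee covers all finite MDPs, all finite POMDPs with algebraic transition probabilities, and almost all other finite POMDPs. It cannot be extended to all of them. It remains open which structural assumptions on the observations allow the same guarantee without a search through all policies.

\end{document}
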